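# Economics of Selection with Non-Additive Utility: Constant-Factor Procedures and Hardness for Independent Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Economics of selection (EoS) procedures weigh the cost of sampling against the value of the alternative that is selected. We study the Bayesian problem with $k$ independent alternatives and a general utility $u(\theta,t)$ of the selected value $\theta$ and the total sampling time $t$. Loss is measured against an oracle that selects the best alternative at time zero. We assume that the utility is monotone and integrable, and that the utility of never selecting does not depend on the values. Suppose also that delay does not widen utility differences between alternatives, and that doubling a delay multiplies its cost by at most $\kappa$. We give a sequential procedure, built from one-alternative stopping problems, whose expected loss is within a factor of the optimum that depends only on $\kappa$. For net present value with a convex discount function, a concave sampling cost, and one alternative of nonnegative value, the factor is at most 8,148, and one allocation rule serves all such discount and cost functions. Neither condition on delay can simply be dropped. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time procedure is within a factor $2^k$ on all finite instances when delay multiplies losses, when the objective is expected profit shortfall, or when there is a hard deadline.

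**Key words:** ranking and selection; economics of selection; discounting; Bayesian procedures; approximation algorithms

## 1. Introduction

Ranking and selection (R&S) uses noisy observations to choose one of finitely many alternatives. An R&S procedure must decide what to sample, when to stop, and what to select. Chick, Li, and Hong (2026) argue that these decisions should often serve the economic value of the whole project, rather than a fixed precision or a fixed budget. They call this approach economics of selection (EoS). Their analysis adds sampling costs to opportunity costs. They also note that discounting leads to a loss measured against an oracle acting at time zero, and they propose non-additive utilities as a research direction.

We take up that proposal. For which utilities can one come close to the optimal loss without solving a dynamic program over the joint state of all $k$ alternatives? Non-additivity brings a specific difficulty: *the price of time is itself unknown*. Under discounting, a month of analysis is expensive if a very valuable alternative is waiting to be found, and cheap otherwise.

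Earlier work addresses related questions. Chick and Gans (2009) study discounted rewards, and Chick and Frazier (2012) study undiscounted rewards. Both solve a diffusion version of the comparison with a known standard and develop heuristics for several alternatives. Approximation algorithms for budgeted learning and for search with optional inspection guarantee a fraction of the optimal *reward* (Guha and Munagala 2007, Beyhaghi and Kleinberg 2019, Fu et al. 2023, Chawla et al. 2025). Such guarantees do not control the *loss* multiplicatively, because the optimal loss can be an arbitrarily small fraction of the reward. Al-Thani and Nagarajan (2025) obtain constant factors for the cost of identifying a near-best alternative with certainty, when one query reveals a value. Harding and Kandasamy (2025) bound frequentist additive losses up to logarithmic factors.

Our main result is a constant-factor guarantee on the loss for a broad class of non-additive utilities, including discounted rewards. The factor does not depend on $k$, the priors, the sampling distributions, or the discount rate. The constants are large, and we have not tried to optimize them. We then show that such a guarantee can become computationally impossible when either of our two main conditions is removed. In particular, the fixed-budget problem is hard to approximate even within a factor $2^k$. The closest hardness result we know is that of Goel et al. (2010), for nonadaptive probing of a minimum. Wang et al. (2022) treat adaptive probing with an enlarged budget.

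Section 2 gives the model and an example. Section 3 presents the procedure and its guarantees. Section 4 gives the hardness results, and Section 5 discusses open questions. Proofs are in the appendix.

## 2. Economics of Selection with General Utilities

### 2.1. Alternatives, Procedures, and Losses

Alternative $j\in\{1,\dots,k\}$ has a real value $\theta_j$ and observations $X_{j,1},X_{j,2},\dots$ in a standard Borel space. The distribution of $\omega_j=(\theta_j,X_{j,1},X_{j,2},\dots)$ is known, and $\omega_1,\dots,\omega_k$ are independent. Normal observations with known or unknown variances are special cases. Write $\theta_{\max}=\max_j\theta_j$.

Observations are taken one at a time and consume a single resource, which we call time. The $n$th observation of alternative $j$ takes a known time $c_{j,n}\in(0,\infty]$, where $\infty$ means that it is unavailable. We assume that $C_j(n)=\sum_{l\le n}c_{j,l}$ tends to infinity and that $c_0=\min_jc_{j,1}$ is finite.

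A procedure $\pi$ is nonanticipating and may randomize. It uses total time $T$ and selects alternative $D$. If it never selects, we set $T=\infty$. Its loss is
$$
\ell=u(\theta_{\max},0)-u(\theta_D,T). \tag{1}
$$
The additive model is $u(\theta,t)=\theta-ct$.

### 2.2. Three Conditions on the Utility

The following conditions refer to the set of values that the $\theta_j$ can take.

- **(U1) Monotonicity.** The utility is nondecreasing in $\theta$ and nonincreasing in $t$. Its limit as $t\to\infty$, possibly $-\infty$, does not depend on $\theta$ and is the utility of never selecting.
- **(U2) Delay does not raise the stakes.** For $\theta'>\theta$, the difference $u(\theta',t)-u(\theta,t)$ is nonincreasing in $t$.
- **(U3) The cost of delay grows gradually.** For some $\kappa\ge2$, the function $d(\theta,t)=u(\theta,0)-u(\theta,t)$ satisfies $d(\theta,2t)\le\kappa\,d(\theta,t)$.

If $u$ is convex in $t$, then (U3) holds with $\kappa=2$. Our main example is the net present value (NPV)
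$$
u(\theta,t)=\alpha(t)\theta-\varphi(t). \tag{2}
$$
Here $\alpha\ge0$ is convex and nonincreasing with $\alpha(0)=1$, and $\varphi$ is concave and nondecreasing with $\varphi(0)=0$. We require $\alpha(\infty)=0$ or $\varphi(\infty)=\infty$. Then (U1)–(U3) hold for $\theta\ge0$.

Taking $\alpha(t)=e^{-\delta t}$ and $\varphi(t)=c(1-e^{-\delta t})/\delta$ gives the objective of Chick and Gans (2009) with a common cost per unit time. Hyperbolic discounting is also covered, as is a market that shrinks linearly to zero during a trial.

### 2.3. An Example: Pricing Time Is Not Enough

One might price time at its current expected cost and then solve the additive problem exactly. This can be arbitrarily poor.

Let $u=e^{-\delta t}\theta$, with $\delta=N^{-3/2}$ and $N\ge4$. Alternative 2 has known value 1. Alternative 1 has value $N$, $2$, or $0$, with probabilities $1/2$, $1/4$, and $1/4$. Its first observation takes time 1 and reveals whether $\theta_1=N$. Its second takes time $N$ and reveals $\theta_1$.

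At the price $\delta\,\mathrm E\theta_{\max}$, the second observation costs at least 1 and is not worth taking. The first observation alone cannot improve the decision. The additive solution therefore selects alternative 1 at once and loses $1/4$.

Instead, take the first observation, and take the second only if $\theta_1\ne N$. The expected loss is at most $\delta N/2+3\delta(N+1)/4\le2/\sqrt N$. The first observation is valuable because it reveals the price of time.

## 3. New Sequential EoS Procedure for Non-Additive Utilities

### 3.1. A Standard Form for the Loss

We design the procedure for the objective
$$
\mathcal L(\pi)=\mathrm E\big[\psi(\theta_{\max}-\theta_D)\mathbf 1\{T<\infty\}+d(\theta_{\max},T)\big], \tag{3}
$$
and return to (1) in Section 3.4. For some $\kappa\ge2$, we assume the following.

- **(A1)** The function $\psi$ is continuous and nondecreasing. It is zero for $x\le0$ and positive for $x>0$. Also, $\psi(2x)\le\kappa\psi(x)$ and $\mathrm E\psi(|\theta_j|)<\infty$.
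- **(A2)** We have $d(\theta,0)=0$. For $t'\ge t$, the increment $d(\theta,t')-d(\theta,t)$ is nonnegative and nondecreasing in $\theta$. Also, $d(\theta,2t)\le\kappa d(\theta,t)$ and $\mathrm E\,d(\theta_j,1)<\infty$.

We rank posterior distributions by a location functional in the sense of Huber (1964). The *score* of a distribution is the smallest solution $z$ of
$$
\mathrm E\psi(\theta-z)=\mathrm E\psi(z-\theta).
$$
If $\psi(x)=x^+$, the score is the mean, and we set $\gamma=1$. Otherwise we set $\gamma=5\kappa^3$.

**Lemma 1 (Scores order selection losses).** *Under (A1), scores exist. If the values are independent and the score of $\theta_l$ is at most that of $\theta_i$, then*
$$
\mathrm E\psi(\theta_{\max}-\theta_i)\le\gamma\,\mathrm E\psi(\theta_{\max}-\theta_l).
$$

### 3.2. Phases, Prices, and Two One-Alternative Problems

The procedure runs in phases $n=0,1,\dots$, with scales $B_n=2^nc_0$. Define
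$$
\Delta_0(\theta)=d(\theta,B_0),\qquad \Delta_n(\theta)=d(\theta,B_n)-d(\theta,B_{n-1})\quad(n\ge1).
$$
It uses a constant $K$ and weights $w_n$, according to one of two tunings.

| Tuning | $K$ | $w_n(\theta)$ | Time limit for phase $n$ |
|---|---|---|---|
| Concave ($d$ concave in $t$) | $56$ | $\Delta_n(\theta)$ | none |
| General | $84\kappa$ | $\sum_{l\ge n}(2\kappa)^{n-l}\Delta_l(\theta)$ | $K^2B_n$ |

By (A2), each $w_n$ is finite, nonnegative, and nondecreasing.

Fix a phase and write $B=B_n$. Let $m_j$ be the largest integer $m\ge0$ with $C_j(m)\le B$. Alternative $j$ is *complete* if it has $m_j$ observations, counting those from earlier phases. Complete alternatives are not sampled again during the phase. Let $Z_j$ be the posterior score of $\theta_j$ after $m_j$ observations.

Write $\mathrm E_s$ for expectation given the current history $s$. Let $s_j$ be the observations of alternative $j$, and let $c(s_j)$ be the time required for its next observation. Let $s_j'$ denote $s_j$ with that observation appended.

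At the start of the phase, fix
$$
W=\mathrm E_s\,w_n(\theta_{\max}),\qquad Y_j=\big(w_n(\theta_j)/W-1\big)^+,\qquad G=1+\sum_jY_j, \tag{4}
$$
with $Y_j=0$ if $W=0$. Thus $W$ is the expected price of the phase, and $Y_j$ measures how far alternative $j$ would raise that price.

The first one-alternative problem pays $KB$ for completing $j$ with a score of at least $z$. Its value is $V_j(s_j,z)=KB\,\mathbf 1\{Z_j\ge z\}$ if $j$ is complete. Otherwise,
$$
V_j(s_j,z)=Q_j(s_j,z)^+,\qquad Q_j(s_j,z)=-c(s_j)+\mathrm E[V_j(s_j',z)\mid s_j]. \tag{5}
$$
The *index* of $j$ is $Z_j$ if $j$ is complete, and $\max\{z:Q_j(s_j,z)\ge0\}$ otherwise. This maximum exists. By backward induction and dominated convergence, $Q_j$ is nonincreasing and left-continuous in $z$, positive for very negative $z$, and negative for large $z$.

The second problem pays $KB\,Y_j$ for completing $j$. Its value is $S_j(s_j)=KB\,\mathrm E[Y_j\mid s_j]$ if $j$ is complete. Otherwise,
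$$
S_j(s_j)=\big(-c(s_j)+\mathrm E[S_j(s_j')\mid s_j]\big)^+. \tag{6}
$$

### 3.3. The Procedure and Its Guarantee

**Procedure EoS-U.** If $\min_i\mathrm E\psi(\theta_{\max}-\theta_i)\le\mathrm E\,d(\theta_{\max},c_0)$, select a minimizing $i$ at once. Otherwise run phases $n=0,1,\dots$ as follows.

1. **Setup.** Compute the $m_j$ and the quantities in (4).
2. **Search.** Choose an alternative $j$ with the largest index, say $z$. If $j$ is incomplete, observe it until it is complete or its index falls below $z$. If $j$ is now complete with $Z_j\ge z$, go to Step 3. Otherwise repeat this step.
3. **Screening.** While some incomplete $j$ has $S_j>0$, observe it until it is complete or $S_j=0$.
4. **Allocation, stopping, and selection.** Let the *leader* $i$ be a complete alternative with the largest score. Let $J$ be the smallest label attaining $\theta_{\max}$, and set
$$
e_j=\mathrm E_s[\psi(\theta_j-\theta_i)\mathbf 1\{J=j\}],\qquad \rho=\sum_je_j=\mathrm E_s\psi(\theta_{\max}-\theta_i).
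$$
If $\rho=0$, select $i$. Otherwise choose one of these actions, with probability proportional to its weight:
   - observe an incomplete $j$ once and return to Step 3, with weight $KB\,e_j/c(s_j)$;
   - end the phase, with weight $\rho$;
   - stop and select $i$, with weight $2\gamma W\,\mathrm E_sG$.

In the general tuning, a phase is also abandoned, and the next one begun, as soon as its time exceeds the limit.

Several ingredients have precedents. Step 2 adapts the calibration arguments of Gittins (1979), Weitzman (1979), and Weber (1992) to a threshold reward. Doubling a budget is a standard device, used for example by Al-Thani and Nagarajan (2025). Step 4 draws challengers in the spirit of top-two sampling (Russo 2020). Stopping at a rate inversely proportional to the current loss is an idea of Ma and Tzamos (2023), who treat a fixed sequence of observations.

Step 3 deals with the unknown price of time. After screening, a small amount of further sampling is unlikely to reveal that time is much more expensive than it appears. This lets us compare each phase with an arbitrary competitor.

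Let $\pi^*$ be any procedure, run on the same $\omega_1,\dots,\omega_k$ with its own independent randomization. Let $T^*$ and $D^*$ be its time and selection, and let $R^*=\psi(\theta_{\max}-\theta_{D^*})\mathbf 1\{T^*<\infty\}$. Let $T_n$ be the time that EoS-U uses in phase $n$. Let $\mathrm{Sel}$ and $\mathrm{End}$ be the events that Step 4 selects in that phase and ends that phase, respectively.

**Proposition 2 (One phase).** *Assume (A1) and (A2). Conditional on the history at the start of phase $n$, and with $w=w_n(\theta_{\max})$,*
$$
\mathrm E[wT_n]\le(6K+1)BW, \tag{7}
$$
$$
\mathrm E[\psi(\theta_{\max}-\theta_D)\mathbf 1_{\mathrm{Sel}}]\le4\gamma W, \tag{8}
$$
$$
\mathrm E[w\,\mathbf 1_{\mathrm{End}}\mathbf 1\{T^*\le B\}]\le14W/K+\mathrm E[R^*\mathbf 1_{\mathrm{Sel}}]. \tag{9}
$$

In (9), the competitor's selection loss is charged only on the event that EoS-U selects. These events are disjoint across phases, so that loss is charged at most once.

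**Theorem 3 (Constant-factor guarantee).** *For independent alternatives under (A1) and (A2),*
$$
\mathcal L(\text{EoS-U})\le\Gamma\,\inf_\pi\mathcal L(\pi).
$$
*With the general tuning, $\Gamma=14\kappa\big(\kappa^{\lceil\log_2(4K^2)\rceil}+4\gamma\big)$. If $d$ is concave in $t$, the concave tuning gives $\Gamma=4050+24\gamma$, which is $4074$ when $\psi(x)=x^+$.*

The infimum is finite, because a procedure may select at once. Hence EoS-U selects almost surely whenever $d(\theta,\infty)=\infty$ for all $\theta$.

### 3.4. Consequences for General Utilities and for Discounting

**Corollary 4 (General utilities).** *Assume independent alternatives and (U1)–(U3). Let $p\ge1$, and suppose that $\mathrm E|u(\theta_j,t)|^p<\infty$ for all $j$ and all finite $t$. Then a version of EoS-U has $\mathrm E\ell^p$ within a factor of the optimum that depends only on $\kappa$ and $p$. If $p=1$ and $u$ is convex in $t$, the factor is at most $8148$.*

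The next result allows negative values, so it covers normal priors together with the option of doing nothing.

**Corollary 5 (One allocation rule for all NPV objectives).** *Assume independent alternatives with $\mathrm E|\theta_j|<\infty$, at least one of which has an almost surely nonnegative value. There is an allocation rule, not depending on $\alpha$ or $\varphi$, with the following property. For every utility (2), that rule together with the stopping and selection rules of EoS-U has $\mathrm E\ell$ at most $8148$ times the optimum.*

Thus, up to a universal constant, the discount rate and the price of sampling time need only enter the decision about when to stop.

A *finite instance* has finitely many available observations. It lists the possible outcomes of each $\omega_j$ explicitly, with rational probabilities, values, and times. A procedure is *efficient* if it is a randomized algorithm whose expected running time is polynomial in the size of the instance.

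**Proposition 6 (Computation).** *Let $u$ satisfy (U1) and (U2) and be convex in $t$. Suppose that, at rational arguments, $u$ is rational and computable in polynomial time. Then an efficient procedure has $\mathrm E\ell$ at most $8148$ times the optimum on every finite instance.*

## 4. Utilities for Which No Efficient Procedure Is Near Optimal

Proposition 6 applies to $u=\theta/(1+t)$ on $\theta\ge0$. The first utility below looks similar, but behaves very differently.

**Theorem 7 (Hardness).** *Consider any one of the following utilities:*

- *(a) $u(\theta,t)=(1+t)\theta$ on $\theta<0$;*
- *(b) $u(\theta,t)=\min\{\theta-t,0\}$;*
- *(c) $u(\theta,t)=\theta\,\mathbf 1\{t\le1\}$ on $\theta\ge0$.*

*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient procedure has $\mathrm E\ell$ at most $2^k$ times the optimum on all finite instances with independent alternatives.*

Utility (a) satisfies (U1) and (U3), but not (U2). Utility (c) satisfies (U1) and (U2), but not (U3). It is equivalent to minimizing expected opportunity cost under a fixed budget. Utility (b) describes a risk-averse manager who minimizes the expected shortfall of net profit below zero.

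The proof shows that choosing the first action is already as hard as deciding satisfiability. Its instances use very small probabilities and observations whose time and informativeness vary along the sequence. It does not establish hardness for normal models.

## 5. Discussion

Chick, Li, and Hong (2026) distinguish EoS from fixed-budget procedures on modeling grounds. Our results add a computational distinction. With independent alternatives, a gradual cost of delay permits a constant-factor procedure, provided that delay does not raise the stakes. Under a standard complexity assumption, a hard deadline rules out even a factor $2^k$.

The results also separate two kinds of risk aversion. Under (U1)–(U3), moments of the loss against the oracle can be controlled within a constant factor. For shortfall of net profit, no efficient procedure has such a guarantee on general instances, under the same complexity assumption.

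Several questions remain. Our constants are far too large to predict practical performance, and we have not tested EoS-U numerically. We do not claim that every utility violating (U2) or (U3) is hard, and exponential utility of net profit is a natural case to settle. Our model also has a single resource. Extensions to monetary costs that are not a function of total time, and to correlated priors, would be useful.

## Appendix A. Proofs and Auxiliary Results

We use one standard fact throughout. Given the history of any nonanticipating sampling rule, the alternatives remain independent, and each has the posterior determined by its own observations. This holds because sampling decisions depend only on observed data and independent randomization.

### A.1. Section 3.1: Scores

**Proof of Lemma 1.** By (A1), for all real $x$ and $y$,
$$
\psi(x+y)\le\psi(2\max\{x,y\})\le\kappa\{\psi(x)+\psi(y)\}. \tag{10}
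$$
Hence $z\mapsto\mathrm E\psi(\theta-z)-\mathrm E\psi(z-\theta)$ is finite, continuous, and nonincreasing. It is positive for very negative $z$ and negative for large $z$, so it has a smallest root.

The inequality is immediate if $l=i$ or $\psi(x)=x^+$. Otherwise choose $z$ between the two scores, so that
$$
a:=\mathrm E\psi(\theta_i-z)\ge\mathrm E\psi(z-\theta_i),\qquad b:=\mathrm E\psi(z-\theta_l)\ge\mathrm E\psi(\theta_l-z).
$$
Let $x=\mathrm E\psi(\theta_i-\theta_l)$ and $q=\Pr(\theta_i>z)$. Independence gives $x\ge qb$. Applying (10) on $\{\theta_i>z\}$ gives
$$
a\le\kappa\{x+q\,\mathrm E\psi(\theta_l-z)\}\le2\kappa x.
$$
The symmetric argument on $\{\theta_l<z\}$ gives $b\le2\kappa x$. Therefore $\mathrm E\psi(\theta_l-\theta_i)\le\kappa(a+b)\le4\kappa^2x$. Since $x\le\mathrm E\psi(\theta_{\max}-\theta_l)$, one more use of (10) gives the factor $\kappa+4\kappa^3\le\gamma$. ∎

### A.2. Section 3.3: Analysis of One Phase

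In this subsection, $\mathrm E$ is conditional on the history at the start of the phase. Write $G_{-j}=G-Y_j$.

**Lemma 8 (Price bound).** *We have $w_n(\theta_{\max})\le WG$ and $\sum_j\mathrm EY_j\le1$. In particular, $\mathrm EG\le2$.*

*Proof.* The case $W=0$ is trivial. Otherwise let $\xi_j=w_n(\theta_j)$ and $\xi=\max_j\xi_j=w_n(\theta_{\max})$. The first claim is $\xi\le W+\sum_j(\xi_j-W)^+$.

The second uses the threshold argument of Samuel-Cahn (1984). We have
$$
\xi\ge W\mathbf 1\{\xi>W\}+\sum_j(\xi_j-W)^+\mathbf 1\{\xi_l\le W\text{ for all }l\ne j\}.
$$
Let $q=\Pr(\xi\le W)$, which is positive because $\mathrm E\xi=W$. Taking expectations gives $W\ge W(1-q)+qW\sum_j\mathrm EY_j$. ∎

The rest of the analysis uses only the conclusions of Lemma 8 and the fact that each $Y_j$ is a nonnegative function of $\theta_j$, fixed at the start of the phase.

We next define the *replay* of $\pi^*$. Let $\mathcal R$ contain the observations that $\pi^*$ takes while its total time remains at most $B$. If $T^*\le B$, add the first $m_{D^*}$ observations of $D^*$. The observations in $\mathcal R$ take total time at most $2B$, and none goes beyond its cap $m_j$.

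From any history in the phase, the replay takes the members of $\mathcal R$ that have not yet been taken. It is a nonanticipating rule. It reveals whether $T^*\le B$ and, if so, it reveals $D^*$ and $Z_{D^*}$.

The next two lemmas concern the phase run without its time limit. The phase with the limit is an initial segment of that run. Every phase has finitely many steps, because the $m_j$ are finite.

**Lemma 9 (Search).** *Let $\tau_j$ be the time spent on $j$ in Step 2, and let $z_0$ be the score of the alternative that ends the search. Let $F_0=\{T^*\le B,\ Z_{D^*}>z_0\}$. Then*
$$
\sum_j\mathrm E[G_{-j}\tau_j]\le2KB,\qquad \mathrm E[G_{-D^*}\mathbf 1_{F_0}]\le4/K.
$$

*Proof.* Consider one run of observations on $j$ at level $z$. It continues exactly while $j$ is incomplete and $Q_j(\cdot,z)\ge0$, so it follows an optimal rule for (5). Its expected payoff is therefore nonnegative. Thus its expected time is at most $KB$ times the probability that it ends the search.

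Given the history at the start of the run, the run is independent of $G_{-j}$. The same inequality therefore holds with both sides weighted by $G_{-j}$. At most one run ends the search, and $G_{-j}\le G$. Summing over runs proves the first claim.

When the search ends, every index is at most $z_0$. Hence, for $z>z_0$, we have $V_j(s_j,z)=0$ for all $j$. Start the replay at that point, and let $t_j$ be the time it has spent on $j$. By (5) and conditional independence, no observation increases the expectation of
$$
\sum_jG_{-j}\{V_j(s_j,z)-t_j\}.
$$
This sum starts at zero. Therefore
$$
KB\,\mathrm E[G_{-D^*}\mathbf 1\{T^*\le B,\ Z_{D^*}\ge z\}]\le2B\,\mathrm EG\le4B.
$$
Take $z=z_0+1/r$ and let $r\to\infty$. ∎

**Lemma 10 (Screening).** *Let $\tau_j'$ be the total time spent on $j$ in Step 3. Then $\sum_j\mathrm E[G_{-j}\tau_j']\le2KB$.*

*Let $s$ be a history at which Step 4 begins, and let $I$ be the set of incomplete alternatives. Let $\mathcal H$ be the information available after a replay from $s$. Then*
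$$
\mathrm E_s[Y_{D^*}\mathbf 1\{T^*\le B,\ D^*\in I\}]\le2/K, \tag{11}
$$
$$
\mathrm E_s\big[(\mathrm E[G\mid\mathcal H]-2\,\mathrm E_sG)^+\big]\le4/K. \tag{12}
$$

*Proof.* Each screening run on $j$ follows an optimal rule for (6). Its expected time is thus at most $KB$ times the expectation of $Y_j$ on the event that it completes $j$. Weight both sides by $G_{-j}$, as in Lemma 9. At most one run completes $j$, so
$$
\mathrm E[G_{-j}\tau_j']\le KB\,\mathrm E[G_{-j}Y_j]\le2KB\,\mathrm EY_j.
$$
Summing over $j$ proves the first claim.

At $s$, we have $S_j=0$ for all $j\in I$. By (6), $\sum_{j\in I}S_j$ minus elapsed time is a supermartingale during the replay. Its final values therefore satisfy
$$
\mathrm E_s\sum_{j\in I}S_j\le2B. \tag{13}
$$
Let $y_j=\mathrm E[Y_j\mid\mathcal H]$. On $\{T^*\le B\}$ the replay completes $D^*$, so $S_{D^*}=KBy_{D^*}$. This proves (11).

Completing any alternative takes time at most $B$. Hence $S_j\ge(KBy_j-B)^+$, and (13) gives
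$$
\mathrm E_s\sum_{j\in I}(y_j-1/K)^+\le2/K. \tag{14}
$$
Let $\sigma=\sum_{j\in I}\mathrm E_sY_j$. If $\sigma=0$, then (12) is trivial. Otherwise let $M=\sum_{j\in I}\min\{y_j,1/K\}$. By (14), $\mathrm E_sM\ge\sigma-2/K$.

For $j\ne l$, conditional independence gives $y_jy_l=\mathrm E[Y_jY_l\mid\mathcal H]$, so $\mathrm E_s[y_jy_l]=\mathrm E_sY_j\,\mathrm E_sY_l$. It follows that $\mathrm E_sM^2\le\sigma/K+\sigma^2$, and hence
$$
\mathrm E_s(M-\sigma)^2\le5\sigma/K.
$$
The inequality $(M-3\sigma)^2\ge0$ implies $(M-2\sigma)^+\le(M-\sigma)^2/(4\sigma)$. Thus $\mathrm E_s(M-2\sigma)^+\le5/(4K)$.

The replay does not sample complete alternatives, and $\mathrm E_sG\ge\sigma$. Therefore
$$
\mathrm E[G\mid\mathcal H]-2\,\mathrm E_sG\le\sum_{j\in I}y_j-2\sigma\le(M-2\sigma)^++\sum_{j\in I}(y_j-1/K)^+.
$$
The right side is nonnegative and has mean at most $13/(4K)$, which proves (12). ∎

**Proof of Proposition 2.** Consider a visit to Step 4 with history $s$, and let $h$ be the probability that it ends the phase. Visits with $\rho=0$ contribute nothing to the left sides of (7)–(9), so assume $\rho>0$. The other action probabilities are
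$$
\Pr(\text{observe }j\mid s)=\frac{h\,KB\,e_j}{\rho\,c(s_j)},\qquad \Pr(\text{select}\mid s)=\frac{2\gamma W\,h\,\mathrm E_sG}{\rho}. \tag{15}
$$
Given $s$, the action is independent of the $\omega_j$ and of the randomization of $\pi^*$. Below, $\sum_{\rm vis}$ sums over such visits. In particular,
$$
\mathrm E\sum_{\rm vis}h\le1,\qquad \mathrm E\sum_{\rm vis}hG=\mathrm E[G\mathbf 1_{\rm End}]\le2.
$$

*Proof of (7).* By (15), the expected time of a visit is at most $KBh$. So the $G$-weighted expected time in Step 4 is at most $2KB$. Lemmas 9 and 10 bound the $G_{-j}$-weighted time in Steps 2 and 3 by $4KB$. Finally, $\sum_j\mathrm E[Y_j(\tau_j+\tau_j')]\le B$, because $\tau_j+\tau_j'\le B$. Adding these bounds and using $w\le WG$ proves (7).

*Proof of (8).* By (15), the expected selection loss at a visit is $2\gamma Wh\,\mathrm E_sG$. The expected sum is at most $4\gamma W$.

*Proof of (9).* At a visit with leader $i$, split $\{T^*\le B\}$ into
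$$
A=\{T^*\le B,\ Z_{D^*}\le Z_i\},\qquad F=\{T^*\le B,\ Z_{D^*}>Z_i\}.
$$
Let $U$ be the set of alternatives from which a replay from $s$ takes no new observation. It contains every complete alternative, including $i$. For a fixed set $U'$ containing $i$, define
$$
f(U')=\mathrm E_s\psi\Big(\max_{j\in U'}\theta_j-\theta_i\Big)\ge\sum_{j\in U'}e_j.
$$
After the replay, the members of $U$ have the same joint posterior as at $s$. On $A$, the alternatives $D^*$ and $i$ have posterior scores $Z_{D^*}\le Z_i$. Lemma 1 therefore gives, on $A$,
$$
\sum_{j\in U}e_j\le f(U)\le\mathrm E[\psi(\theta_{\max}-\theta_i)\mid\mathcal H]\le\gamma\,\mathrm E[R^*\mid\mathcal H]. \tag{16}
$$
Set $x=\mathbf 1_A\sum_{j\in U}e_j/\rho$. It is $\mathcal H$-measurable and lies in $[0,1]$. We have
$$
G\,\mathbf 1\{T^*\le B\}\le G_{-D^*}\mathbf 1_F+Y_{D^*}\mathbf 1_F+G\sum_{j\notin U}\frac{e_j}{\rho}+Gx. \tag{17}
$$
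Multiply by $Wh$, sum over visits, and take expectations. The left side becomes $W\,\mathrm E[G\mathbf 1_{\rm End}\mathbf 1\{T^*\le B\}]$, which bounds the left side of (9). We bound the four terms on the right in turn.

1. The leader's score is always at least $z_0$, so $F\subseteq F_0$. The first term contributes at most $W\,\mathrm E[G_{-D^*}\mathbf 1_{F_0}\mathbf 1_{\rm End}]\le4W/K$, by Lemma 9.

2. On $F$, alternative $D^*$ is incomplete at $s$, by the definition of the leader. By (11), the second term contributes at most $2W/K$.

3. We have $j\notin U$ exactly when the next observation of $j$ belongs to $\mathcal R$. By (15), the third term contributes $W/(KB)$ times the $G$-weighted expected time that Step 4 spends on members of $\mathcal R$. Each observation is taken at most once, so that time is at most $2B$. The contribution is at most $4W/K$.

4. By (12) and (16),
$$
\mathrm E_s[Gx]\le2\,\mathrm E_sG\,\mathrm E_sx+\frac4K\le\frac{2\gamma\,\mathrm E_sG\,\mathrm E_sR^*}{\rho}+\frac4K.
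$$
By (15), the fourth term contributes at most $\mathrm E[R^*\mathbf 1_{\rm Sel}]+4W/K$.

Adding the four bounds proves (9). ∎

### A.3. Section 3.3: Summing over Phases

**Proof of Theorem 3.** Fix $\pi^*$ and write $\mathcal L^*=\mathcal L(\pi^*)$. Its first action is independent of the $\omega_j$. It either selects at once or has $T^*\ge c_0$. Hence
$$
\mathcal L^*\ge\min\Big\{\min_i\mathrm E\psi(\theta_{\max}-\theta_i),\ \mathrm E\,d(\theta_{\max},c_0)\Big\}.
$$
If EoS-U selects before phase 0, it is therefore optimal. Otherwise $\mathrm E\,d(\theta_{\max},c_0)\le\mathcal L^*$, which we now assume.

We suppress the argument $\theta_{\max}$ of $d$, $\Delta_n$, and $w_n$. Let $E_n$ be the event that phase $n$ is reached, and define
$$
a_n=\mathrm E[w_n\mathbf 1_{E_n}],\qquad p_n=\mathrm E[w_n\mathbf 1\{T^*>B_n\}],\qquad r_n=\mathrm E[R^*\mathbf 1\{\text{EoS-U selects in phase }n\}].
$$
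Each $a_n$ is finite, and $\sum_nr_n\le\mathrm ER^*$. By (8), the expected selection loss of EoS-U is at most $4\gamma\sum_na_n$.

*Concave tuning.* Concavity gives $w_{n+1}\le2w_n$. Also, $\sum_np_n\le\mathrm E\,d(T^*)$ and $a_0\le\mathcal L^*$. Since $K=56$, inequality (9) gives
$$
a_{n+1}\le a_n/2+2(p_n+r_n).
$$
Summing over finitely many phases and passing to the limit yields
$$
\sum_na_n\le2a_0+4\sum_n(p_n+r_n)\le6\mathcal L^*.
$$
Suppose the last phase is $N$. The right derivative of $d$ at $B_N$ is nonnegative and at most $2\Delta_n/B_n$ for every $n\le N$. The tangent bound for a concave function then gives
$$
d(T)\le\sum_n\Delta_n\mathbf 1_{E_n}(1+2T_n/B_n).
$$
This also holds if EoS-U never selects, because $d(\infty)=\sum_n\Delta_n$. By (7), $\mathrm E\,d(T)\le(12K+3)\sum_na_n=675\sum_na_n$. The total is at most $6(675+4\gamma)\mathcal L^*$.

*General tuning.* The definition of $w_n$ and (A2) give
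$$
w_n=\Delta_n+\frac{w_{n+1}}{2\kappa},\qquad w_n\le2d(B_n).
$$
In particular, $\Delta_n\le w_n$, $w_{n+1}\le2\kappa w_n$, and $a_0\le2\mathcal L^*$. Summing the identity and using $w_{N+1}\le2\kappa d(B_N)$ gives
$$
\sum_{n\le N}w_n\le2d(B_N)+\frac14\sum_{n\le N}w_n.
$$
Hence $\sum_np_n\le3\,\mathrm E\,d(T^*)$.

By (7) and Markov's inequality, the expectation of $w_n$ on the event that phase $n$ exceeds its limit is at most $(6K+1)a_n/K^2\le7a_n/K$. Together with (9) and $K=84\kappa$, this gives
$$
a_{n+1}\le2\kappa(p_n+r_n+21a_n/K)=a_n/2+2\kappa(p_n+r_n).
$$
Therefore $\sum_na_n\le(4+12\kappa)\mathcal L^*\le14\kappa\mathcal L^*$.

Phase $n$ uses time at most $(K^2+1)B_n$. If the last phase is $N$, then $T\le4K^2B_N$, and so
$$
d(T)\le\kappa^{\lceil\log_2(4K^2)\rceil}\sum_nw_n\mathbf 1_{E_n}.
$$
This bound again holds if EoS-U never selects. Take expectations and add the selection loss. Taking the infimum over $\pi^*$ completes both cases. ∎

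### A.4. Section 3.4: Utilities and Computation

**Proof of Corollary 4.** By (U1) and (U2), two values with equal utility at time zero have equal utility at all times. We may therefore replace $\theta_j$ by $u(\theta_j,0)$ and assume $u(\theta,0)=\theta$.

Let $R=\theta_{\max}-\theta_D$, with $R=0$ if no selection is made. Conditions (U1) and (U2) give
$$
\max\{R,\ d(\theta_{\max},T)\}\le\ell\le R+d(\theta_{\max},T).
$$
Consequently $2^{1-p}\ell^p\le R^p+d(\theta_{\max},T)^p\le2\ell^p$.

The functions $(x^+)^p$ and $d^p$ satisfy (A1) and (A2) with constant $\kappa^p$. For the increment condition, note that $(x+y)^p-x^p$ is nondecreasing in both $x\ge0$ and $y\ge0$. Theorem 3 now gives the factor $2^p\Gamma$. When $p=1$ and $u$ is convex in $t$, the concave tuning gives $2\times4074=8148$. ∎

**Proof of Corollary 5.** Take $\psi(x)=x^+$ and $d(\theta,t)=(1-\alpha(t))\theta^++\varphi(t)$. This $d$ is concave in $t$ and satisfies (A2). Since $\theta_{\max}\ge0$,
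$$
\ell=\alpha(T)R+d(\theta_{\max},T).
$$
So $\mathrm E\ell\le\mathcal L(\pi)$ for every procedure.

A competitor loses nothing by selecting the largest posterior mean. That mean is nonnegative, by assumption. For such a competitor,
$$
\mathrm E[(1-\alpha(T))R]\le\mathrm E[(1-\alpha(T))\theta_{\max}]\le\mathrm E\ell,
$$
and hence $\mathcal L(\pi)\le2\,\mathrm E\ell$. Theorem 3 gives the factor $8148$.

To remove $\alpha$ and $\varphi$ from the allocation rule, replace (4) by
$$
Y_j=\big(\theta_j^+/\mathrm E_s\theta_{\max}-1\big)^+,
$$
with $Y_j=0$ if the denominator vanishes, and keep the definitions of $W$ and $G$. The proof of Lemma 8 gives $\sum_j\mathrm E_sY_j\le1$ and $\theta_{\max}\le G\,\mathrm E_s\theta_{\max}$. Each $w_n(\theta)$ has the form $a\theta^++b$ with $a,b\ge0$, and $G\ge1$. Thus $w_n(\theta_{\max})\le WG$, and the whole analysis still applies.

Now $\alpha$ and $\varphi$ affect only the initial stopping test and the selection weight in Step 4. Conditional on not selecting, all action probabilities are independent of them. ∎

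**Proof of Proposition 6.** Use the procedure of Corollary 4 with $p=1$ and the concave tuning. Let $T_{\max}$ be the total time of all available observations, and let $\bar n$ be the first $n$ with $B_n\ge T_{\max}$. If phase $\bar n$ is reached, take all remaining observations and select the largest posterior mean.

By (U1), it suffices to compare with a competitor that always selects. The modified ending then has expected selection loss at most $\mathrm E[R^*\mathbf 1_{E_{\bar n}}]$, and
$$
\sum_{n<\bar n}r_n+\mathrm E[R^*\mathbf 1_{E_{\bar n}}]\le\mathrm ER^*.
$$
On $E_{\bar n}$, we also have $d(T)\le\sum_{n\le\bar n}\Delta_n$. The bound in Theorem 3 is therefore unchanged.

There are polynomially many phases, each with polynomially many steps. Recursions (5) and (6) run on the explicitly listed observation trees. Their values are expected payoffs of stopping rules, and so have polynomial bit length. An index is one of the finitely many possible scores, because $Q_j(s_j,\cdot)$ changes only at those scores.

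The quantity $W$ is computed from the product of the marginal distribution functions. Each $e_j$ is a sum over the supports of $\theta_i$ and $\theta_j$ involving such products. Finally, rational action probabilities can be sampled in expected polynomial time. ∎

### A.5. Section 4: Hardness

**Proof of Theorem 7.** Take a 3-SAT formula with $n$ variables and $m$ clauses, each containing three distinct variables. Let $v_j(t,x_j)=1$ if clause $t$ contains a literal of variable $j$ that is false under $x_j$, and let it be zero otherwise. Set
$$
A=2n,\qquad \varepsilon=2^{-2n-8},\qquad g_j(0)=0,\qquad g_j(t)=At+2v_j(t,x_j)\quad(1\le t\le m).
$$
Each $g_j$ is nondecreasing in $t$, and
$$
\sum_jg_j(t)\ \begin{cases}=nAt+6&\text{if $x$ violates clause $t$},\\ \le nAt+4&\text{otherwise.}\end{cases} \tag{18}
$$

*The alternatives.* There is a known standard with no observations. For each variable $j$ there is an alternative with $m$ observations, whose value is either good or bad. Its first observation reveals a uniform bit $x_j$. Each observation may also deliver a *certificate* that the alternative is good, and reveals nothing else.

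Given $x_j$, the probability of no certificate in the first $t$ observations is $\varepsilon^{g_j(t)}$. If there is no certificate among all its observations, the alternative is good or bad with equal probability. At any history, an uncertified alternative is therefore bad with probability between
$$
\eta:=\tfrac12\varepsilon^{nAm+5}\quad\text{and}\quad\tfrac12.
$$

Fix $x$ and the procedure's randomization. The path on which no certificate appears is then determined. If it takes $t_j$ observations of alternative $j$, its probability is $\varepsilon^{\sum_jg_j(t_j)}$.

*Parts (a) and (b).* Here $k=n+1$. Let $C_j(t)=C(t)=\varepsilon^{-(nAt+5)}$ for $1\le t\le m$, and let $T_{\max}=nC(m)$. The standard has value $-1$, and the bad value is $-(1+T_{\max})/\eta$. The good value is $-\varepsilon/T_{\max}$ in (a) and $T_{\max}$ in (b). Never selecting has infinite loss.

Suppose a procedure stops without a certificate. Every selection then has posterior expected utility at most $-(1+T)$, and the standard attains this. The oracle's posterior expected utility lies in $[-3/4,0]$. So the posterior expected loss is at least $(1+T)/4$, and it is at most $1+T$ if the standard is selected. Selecting a certified alternative loses at most $\varepsilon$. Losses are always nonnegative.

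Suppose the formula is satisfiable. The bits form a satisfying assignment with probability at least $2^{-n}$. Consider a procedure that takes a first observation, and let $t=\max_jt_j\ge1$ on its no-certificate path. For satisfying $x$, (18) shows that this path has probability at least $\varepsilon^{nAt+4}$. It uses time at least $C(t)$. The expected loss is therefore at least $2^{-n}/(4\varepsilon)$.

Selecting the standard at once loses at most 1. A procedure within a factor $2^k$ of the optimum must therefore take a first observation with probability at most $2^{2n+3}\varepsilon<1/16$.

Suppose the formula is unsatisfiable. Observe each variable alternative once, and find a violated clause $t$. Bring each variable alternative to $t$ observations. Select a certified alternative if there is one, and the standard otherwise. By (18), the expected loss is at most
$$
\max_t\,(1+nC(t))\,\varepsilon^{nAt+6}+\varepsilon\le(n+2)\varepsilon.
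$$
Selecting at once loses at least $1/4$. A procedure within a factor $2^k$ must therefore select at once with probability at most $2^{n+3}(n+2)\varepsilon\le1/16$.

*Part (c).* Rescale time so that the deadline is $B=nm^2$. Since values are nonnegative, we may assume that procedures select by the deadline. The good, standard, and bad values are $1$, $1-\eta$, and $0$. Give the variable alternatives cumulative times $C_j(t)=t^2$.

Add two more alternatives of the same kind, without bits, so that $k=n+3$.

- A *balancing* alternative has $m-1$ observations. Its first $r$ take total time $n\{m^2-(m-r)^2\}$ and contain no certificate with probability $\varepsilon^{nAr}$.
- An *outside* alternative has one observation. It takes time $B$ and contains no certificate with probability $\varepsilon^{nAm+5}$.

Let $q$ be the probability that a procedure stops without a certificate. On that event, $1-\theta_D$ has posterior mean at least $\eta$, while $1-\theta_{\max}$ has posterior mean at most $\eta/2$. Thus the expected loss is at least $\eta q/2$. It is at most $\eta q$ if the procedure selects a certified alternative when possible and the standard otherwise.

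Observing the outside alternative first exhausts the budget and gives $q=\varepsilon^{nAm+5}$. Any other first observation makes the outside observation unaffordable.

Consider a path that avoids the outside alternative and takes $r$ balancing observations. Put $t=m-r$. The deadline requires $\sum_jt_j^2\le nt^2$. By Cauchy–Schwarz, $\sum_jt_j\le nt$, with equality only if every $t_j=t$. The exponent of $\varepsilon$ on the no-certificate path is
$$
nAr+\sum_jg_j(t_j).
$$
If $\sum_jt_j<nt$, this is at most $nAm-A+2n=nAm$. If every $t_j=t$, then by (18) it is $nAm+6$ when clause $t$ is violated, and at most $nAm+4$ otherwise.

Suppose the formula is satisfiable. Any first action other than the outside observation then gives $q\ge2^{-n}\varepsilon^{nAm+4}$, whereas the optimal loss is at most $\eta\varepsilon^{nAm+5}$. A procedure within a factor $2^k$ takes such an action with probability at most $2^{2n+4}\varepsilon=1/16$.

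Suppose the formula is unsatisfiable. Reveal the bits and find a violated clause $t$. Bring each variable alternative to $t$ observations, and take $m-t$ balancing observations. This meets the deadline and gives $q=\varepsilon^{nAm+6}$. A procedure within a factor $2^k$ therefore starts with the outside observation with probability at most $2^{n+4}\varepsilon\le1/16$.

*Conclusion.* In each construction, every alternative has $O(m)$ possible outcomes, and all numbers have polynomial bit length. The first action of an efficient procedure with factor $2^k$ would decide satisfiability with error probability at most $1/16$, in expected polynomial time. Stopping the computation after 16 times its polynomial time bound adds at most $1/16$ to the error. This would place 3-SAT in BPP. ∎
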